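\documentclass[11pt, letterpaper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm, algorithmic}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\D{\mathcal{D}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\N{\mathcal{N}}
\newcommand\W{\mathcal{W}}
\newcommand\Reg{\mathcal{R}}
\newcommand\eps{\varepsilon}
\newcommand\ip[2]{\langle #1,#2\rangle}
\newcommand\hth{\widehat{\theta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\begin{document}

\title{The Memory Cost of Privacy\\ in Online and Bandit Convex Optimization}
\author{Claude}
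\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that differential privacy raises the memory needed for online convex optimization in $\R^n$ from nearly linear to nearly quadratic. At large polynomial horizons $T$, regret $O(\sqrt T)$ takes $\widetilde O(n)$ bits without privacy and $\widetilde\Theta(n^2)$ bits with it, even for $\eps=1$. More generally, we determine the optimal regret of private algorithms with $n^{2-\Omega(1)}$ bits at all polynomial horizons. With full information it is $\Theta(\sqrt{nT/\eps})$ under pure privacy, and $n^{1/4}\sqrt{T/\eps}$ up to a factor $O(\log^{1/4}(1/\delta))$ under approximate privacy. With bandit feedback it is $\Theta(\sqrt n\,T^{3/4}+\sqrt n\,T^{2/3}\eps^{-1/3})$ under both notions, and a projection-free algorithm attains it. The lower bounds are unconditional and use an oblivious adversary. Up to a factor $T^{o(1)}$, they hold for all $T\le\exp(n^{o(1)})$.
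\end{abstract}

\section{Introduction}

An online learner that serves people should have small regret, should reveal little about any one person, and should be cheap to run. For convex losses in $\R^n$, the usual way to meet these goals is to run gradient descent on noisy sums of gradients~\cite{JKT,ST,KMS}. Such a learner stores a few vectors. With full information, it obtains regret $\widetilde O(n^{1/4}\sqrt{T/\eps})$ over $T$ rounds under $(\eps,\delta)$-differential privacy~\cite{KMS}.

Ene, Nguyen and Vladu~\cite{ENV} took this approach to the setting where the learner sees only the value of each loss and reaches its domain only through linear optimization. For $T\ge n^2$ they obtained regret $\widetilde O(\sqrt n\,T^{3/4}/\eps)$ under approximate privacy and $\widetilde O(n^{3/2}T^{3/4}/\eps)$ under pure privacy. They asked whether the pure bound can be improved, and whether the exponent $3/4$ can be. They also pointed out that the known methods with smaller regret replace gradient steps by linear system solves, and called for a finer understanding of how this interacts with privacy.

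Much smaller regret is now known for learners that may be expensive. With full information, private algorithms achieve $O(\sqrt T)+\widetilde O(\sqrt n\,T^{1/3}\eps^{-2/3})$~\cite{AKLT} and $\widetilde O(n^2\sqrt T+n^5/\eps)$~\cite{Few}, so $\eps$ disappears from the leading term. With bandit feedback and no privacy, the regret can be $\widetilde O(n^{3/2}\sqrt T)$~\cite{BJLR}. All these algorithms store far more than a few vectors. This leaves a basic question: is the regret of noisy gradient descent a defect of the method, or is it the best that a small private learner can do?

We show that it is the best possible, and that improving it takes nearly the memory of an $n\times n$ matrix.

\medskip
{\bf Our Contributions.}
We consider bounded, $1$-Lipschitz convex losses on the unit ball. An $M$-bit algorithm keeps $M$ bits between rounds, and has unlimited time and randomness (Definition~\ref{def:mem}). Our first theorem gives the optimal regret below quadratic memory.

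\begin{thm}\label{thm:main}
Fix $\alpha,c>0$. Let $n$ be sufficiently large, $T\le n^c$, $0<\eps\le1$ and $0\le\delta\le\eps/\sqrt n$. Up to constants depending on $\alpha$ and $c$, the minimax expected regret of $(\eps,\delta)$-differentially private algorithms with $n^{2-\alpha}$ bits is the minimum of $T$ and the following quantity.
\begin{itemize}[leftmargin=*]
\item With full information and $\delta=0$, it is $\Theta\big(\sqrt{nT/\eps}\big)$.
\item With full information and $\delta>0$, it is $\Omega\big(n^{1/4}\sqrt{T/\eps}\big)$ and $O\big((n\log(1/\delta))^{1/4}\sqrt{T/\eps}\big)$.
\item With bandit feedback, whether or not $\delta=0$, it is
\[
\Theta\bigg(\sqrt n\,T^{3/4}+\frac{\sqrt n\,T^{2/3}}{\eps^{1/3}}\bigg).
\]
\end{itemize}
The upper bounds hold for every $T$ and use $O(n\log(nT))$ bits, and the bandit algorithm is projection-free. The lower bounds extend to $T\le\exp(n^{o(1)})$ at the cost of a factor $T^{o(1)}$.
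\end{thm}

The precise lower bound is Theorem~\ref{thm:lower}. The last item addresses both questions of~\cite{ENV}. Pure privacy costs no more than approximate privacy in the projection-free bandit setting, although the two notions do differ under full information. The exponent $3/4$ cannot be improved in subquadratic memory, even with projections and without privacy.

Under full information, neither privacy nor small memory is costly by itself. Our second theorem shows that the cost comes from asking for both, and locates the amount of memory at which it vanishes.

\begin{thm}\label{thm:sep}
Fix an integer $c\ge40$, let $n$ be sufficiently large, and let $T=n^c$. In the full information setting:
\begin{itemize}[leftmargin=*,noitemsep]
\item without privacy, $O(n\log n)$ bits suffice for regret $O(\sqrt T)$;
\item with $(1,0)$-privacy, $O(n^2\log n)$ bits suffice for expected regret $O(\sqrt T)$;
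\item every $(1,n^{-1/2})$-private algorithm with at most $n^2/\log^{10c}n$ bits has expected regret at least $n^{1/8}\sqrt T$ on some loss sequence.
\end{itemize}
\end{thm}

The first item is ordinary gradient descent. The theorem gives an unconditional separation between the space needed for private and for non-private learning, for a standard problem under event-level privacy. We are not aware of an earlier separation of this kind in online learning.

\medskip
{\bf Our Techniques.}
Suppose first that the dimension were unlimited. The adversary could split time into $m$ blocks, and in each block pose a regression problem on fresh coordinates. A single unit vector can fit labels of size $1/\sqrt m$ in every block. A private learner needs many rounds to react to new labels, so if the blocks are short its regret is about $T/\sqrt m$. In dimension $n$ the fresh coordinates soon run out, and this is what the expensive algorithms exploit. We show that to a learner with subquadratic memory they never appear to run out. The proof has three steps.

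First, we arrange hidden random matrices in $J$ levels. Random sketches of these matrices are shown to the learner, at geometrically decreasing rates and amplitudes. The nested design is due to Blanchard~\cite{Bla}, and builds on the orthogonal vector game of~\cite{MSSV}. We analyze it by resampling one sketch many times while holding everything else fixed, in the spirit of multi-instance arguments~\cite{CGLQ}. The loss per level does not depend on the memory. This is why the exponents stay sharp all the way to quadratic memory.

The first step only prevents the learner from writing down a good linear predictor. It might still infer labels from features in some nonlinear way. To exclude this, we reveal extra feature vectors until two further ones are nearly independent given the learner's knowledge, as in the pinning lemma~\cite{Mon,RT}. We then use the fact that the normalized sum of these two vectors has the same law as either one, as in the doubling argument for Gaussians~\cite{GN}. It follows that a label can be inferred only if two independent samples from the learner's posterior share a good linear predictor, which the first step forbids.

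The last step brings in privacy, and here there are two obstacles. The memory argument conditions on the learner's state, but privacy fails under this conditioning, since the state may contain the noise. Also, an approximately private learner can quickly release any answer that the data determine exactly, so a little side information may help it a great deal. We resolve both by perturbing the labels slightly and studying one quantity, the correlation between the learner's error and the score of the perturbation. We bound it from above by conditioning on the state. We bound it from below by conditioning on the losses and applying a fingerprinting argument~\cite{BUV,CWZ}. With bandit feedback, we first project away the directions that the learner has queried most.

\medskip
{\bf Other Related Work.}
The closest lower bound is that of Blanchard~\cite{Bla}, for finding a feasible point with a separation oracle. For randomized algorithms it applies below $n^{5/4}$ bits, and its exponent approaches that of gradient descent as the memory approaches linear. Other memory lower bounds concern first-order optimization and feasibility~\cite{MSSV,MNS,YB} and streaming linear prediction~\cite{DKS,SSV}. None of these involves privacy. Space separations caused by privacy are known under cryptographic assumptions~\cite{DSWZ}, and for streaming statistics under user-level privacy~\cite{ELM}.

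For linear losses, privacy has only an additive cost even in small memory~\cite{AS}, so curvature is essential to our result. The rate $\sqrt n\,T^{3/4}$ goes back to~\cite{FKM}, and was obtained without projections in~\cite{GK}. Without memory limits it is tight for $n^2\lesssim T\lesssim n^{10/3}$~\cite{RH}, but not for large $T$~\cite{BLE,BJLR}. Hu et al.~\cite{HPGS} proved a related barrier for methods that use only the bias and variance of a gradient estimator. Our bounds make no assumption on how the learner works.

\section{Preliminaries}\label{sec:prelim}

{\bf Online Optimization with Bounded Memory.}
Unless stated otherwise, the domain $\D$ is the Euclidean unit ball $B_2^n$. The losses $f_1,\dots,f_T:\D\to[-1,1]$ are convex, $1$-Lipschitz and fixed in advance. In round $t$ the learner plays $x_t\in\D$. Its feedback is the function $f_t$ (full information) or the number $f_t(x_t)$ (bandit). Its regret is
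\[
\Reg_T=\sum_{t=1}^Tf_t(x_t)-\min_{x\in\D}\sum_{t=1}^Tf_t(x).
\]

\begin{definition}[$M$-bit algorithm]\label{def:mem}
An $M$-bit algorithm has a secret read-only random string $\omega$ of unlimited length, and a state in $\{0,1\}^M$ that starts at zero. Each action is a function of $\omega$ and the state. The next state is a function of $\omega$, the state and the feedback. These functions are measurable, may depend on the round, and are otherwise arbitrary.
\end{definition}

{\bf Differential Privacy.}
We use the same notion as~\cite{ENV}.

\begin{definition}[$(\eps,\delta)$-differential privacy]
An algorithm is $(\eps,\delta)$-differentially private if its action sequences $X,X'$ on any two loss sequences that differ in one round satisfy $\Pr[X\in S]\le e^\eps\Pr[X'\in S]+\delta$ for all measurable $S\subseteq\D^T$.
\end{definition}

For such $X,X'$, for $\eps\le1$ and for every bounded function $Z$,
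\begin{equation}\label{eq:dp}
|\E Z(X)-\E Z(X')|\le2\eps\,\E|Z(X')|+2\delta\sup|Z|.
\end{equation}
To see this, integrate the definition over the level sets of the positive and negative parts of $Z$, and use $e^\eps-1\le2\eps$.

\medskip
{\bf Notation and Gaussian Matrices.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_\Sigma^2=x^\top\Sigma x$, $\TV$ for total variation distance and $I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural, and scalar functions act on vectors coordinatewise. If $X$ is an $a\times b$ matrix of independent standard Gaussians, then each of the events
\begin{equation}\label{eq:gauss}
\|X\|>\sqrt a+\sqrt b+u
\qquad\text{and}\qquad
\min_{\|v\|=1}\|Xv\|<\sqrt a-\sqrt b-u
\end{equation}
has probability at most $e^{-u^2/2}$~\cite{DS}.

\medskip
{\bf A Smooth Bounded Distribution.}
Let $\varphi(u)=\cos^2(\pi u/2)$ on $[-1,1]$ and $\varphi(u)=0$ elsewhere. This is a continuously differentiable probability density. Its score is the odd function $\psi=-\varphi'/\varphi=\pi\tan(\pi u/2)$. For $w\sim\varphi$ and continuously differentiable $g$,
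\begin{equation}\label{eq:ibp}
\E\psi(w)=0,\qquad\E\psi(w)^2=\pi^2,\qquad\E[g(w)\psi(w)]=\E g'(w).
\end{equation}

\section{The Hard Instance}\label{sec:instance}

The adversary is built on a stream of regression problems. They have a common approximate solution, yet a reader with small memory learns almost nothing about any label from the features. We prove the following lemma in Appendix~\ref{app:hidden}.

\begin{lem}[Hidden labels]\label{lem:hidden}
For every $\beta\in(0,1)$ there is $C_\beta\ge1$ with the following property. Let $m,J$ be positive integers and suppose that
\[
n\le M\le\frac{n^2}{C_\beta J^6m^{1/J}\log^2(2m)}.
\]
Put $\ell=\lfloor n/8\rfloor$ and $\Lambda=(C_\beta J)^J\sqrt{nm}$. There is a joint distribution of a point $x^*\in B_2^n$ and pairs $(A_b,y_b)\in\R^{\ell\times n}\times\R^\ell$, for $b=1,\dots,m$, in which the labels $y_{b,j}$ are independent with density $\varphi$, and the following hold.
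\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For every $b$ we have $\|A_b\|\le\Lambda$ and $\E\|A_bx^*-y_b\|^2\le\beta\ell$.
\item Let an $M$-bit algorithm with an independent random string $\omega$ read the pairs in order, and let $\sigma_b$ be its state after $b$ pairs. Fix $b$ and $j$, and put $Z=(\omega,\sigma_{b-1},A_b,(y_{b,i})_{i\ne j})$. The law of $(y_{b,j},Z)$ is within total variation distance $\beta$ of a law under which $y_{b,j}\sim\varphi$ is independent of $Z$.
\end{enumerate}
\end{lem}

We now fix some absolute constants. Let $\lambda=1/100$. Choose $U\ge1$ such that the truncated score $\bar\psi=\psi\cdot\mathbf 1_{|\psi|\le U}$ satisfies $\E(\psi(w)-\bar\psi(w))^2\le(\lambda/6)^2$ for $w\sim\varphi$. We use Lemma~\ref{lem:hidden} with $\beta=\lambda^2/(4U^2)$.

Let $\chi(u)$ be the nearest point to $u$ in $[-3,3]$. For $|a|\le3$ define
\[
\phi_a(u)=\tfrac12\chi(u)^2-a\chi(u)+6|u-\chi(u)|.
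\]
Its derivative is $u-a$ on $(-3,3)$ and $\pm6$ outside. So $\phi_a$ is convex and $6$-Lipschitz. It vanishes at $0$ and is affine in $a$. If $|a|\le2$, then $|u-\chi(u)|\le(|u-a|-1)_+\le(u-a)^2/4$, and hence
\begin{equation}\label{eq:link}
\tfrac12(\chi(u)-a)^2\le\phi_a(u)+\tfrac12a^2\le2(u-a)^2.
\end{equation}
For $a\in[-3,3]^\ell$ put
\[
F_{b,a}(x)=\kappa\sum_{j=1}^\ell\phi_{a_j}\big((A_bx)_j\big),\qquad\text{where }\kappa=\frac1{6\sqrt\ell\,\Lambda}.
\]
This function is convex, $1$-Lipschitz and zero at the origin. Thus Algorithm~\ref{alg:adv} always outputs valid losses. It never looks at the learner's actions.

\begin{algorithm}[h]
\caption{\textsc{Adversary}$(T,m,J)$}\label{alg:adv}
\begin{algorithmic}[1]
\STATE Draw $(A_b,y_b)_{b\le m}$ from Lemma~\ref{lem:hidden}.
\STATE Split the $T$ rounds into $m\le T$ consecutive blocks, each of length at most $B=\lceil T/m\rceil$.
\FOR{$b=1$ {\bfseries to} $m$}
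\STATE Draw $w_b\sim\varphi^{\otimes\ell}$ and set $\theta_b=y_b+\lambda w_b$.
\FOR{each round $t$ of block $b$}
\STATE Full information: draw $\xi_t\sim\varphi^{\otimes\ell}$ and set $f_t=\frac12F_{b,\theta_b+\xi_t}$.
\STATE Bandit feedback: draw $\xi_t\sim\varphi$ and set $f_t=\frac12(F_{b,\theta_b}+\xi_t)$.
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

The next two sections analyze this adversary and prove the following bound.

\begin{thm}\label{thm:lower}
There is an absolute constant $C$ with the following property. Let $T,J$ be positive integers, $0<\eps\le1$, $0\le\delta\le\eps/\sqrt n$, and
\[
n\le M\le\frac{n^2}{CJ^6T^{1/J}\log^2(2T)}.
\]
Every $M$-bit algorithm has $\E\Reg_T\ge(CJ)^{-J}\min\{T,\Reg^*\}$ on some fixed loss sequence, where
\begin{enumerate}[label=(\alph*),leftmargin=*,noitemsep]
\item $\Reg^*=n^{1/4}\sqrt{T/\eps}$ if it has full information and is $(\eps,\delta)$-private;
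\item $\Reg^*=\sqrt{nT/\eps}$ if it has full information and is $(\eps,0)$-private;
\item $\Reg^*=\sqrt n\,T^{3/4}$ if it has bandit feedback;
\item $\Reg^*=\sqrt n\,T^{2/3}\eps^{-1/3}$ if it has bandit feedback and is $(\eps,\delta)$-private.
\end{enumerate}
\end{thm}

\section{Regret Analysis}\label{sec:regret}

Fix a block $b$ and a round $t^*$ in it. We drop the index $b$, and write $\sigma$ for the learner's state at the start of the block. We regard $\hth=\chi(Ax_{t^*})$ as the learner's estimate of $\theta$. Let $P$ be an orthogonal projection of $\R^\ell$ that is determined by $A$ and the actions played in the block. Define
\[
h=P(\theta-\hth),\qquad\Xi=\frac1\lambda\,\E\ip h{\psi(w)}.
\]
Note that $\|h\|\le5\sqrt\ell$. In this section we use the memory bound to show that a large value of $\Xi$ forces regret. The reason is that a learner who cannot predict $y$ cannot separate $w$ from $\theta=y+\lambda w$.

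\begin{lem}\label{lem:score}
Let $\mathcal G=(\omega,\sigma,A,\theta)$. Then $\E\big\|\E[\psi(w)\mid\mathcal G]\big\|^2\le16\lambda^2\ell$.
\end{lem}
\begin{proof}
Append the variables $w_{b'}$ and $\xi_t$ of the earlier blocks to the random string. Over those blocks, the learner is then an $M$-bit algorithm that reads the pairs $(A_{b'},y_{b'})$. Fix $j$ and let $Z$ be as in Lemma~\ref{lem:hidden}(ii). Write $\|\cdot\|_{L^2}$ for the root mean square of a random variable.

The variable $\mathcal G$ is a function of $Z$, $\theta_j$ and $(w_i)_{i\ne j}$, and the last of these is independent of $(Z,y_j,w_j)$. Therefore
\[
\big\|\E[\psi(w_j)\mid\mathcal G]\big\|_{L^2}\le\|g\|_{L^2}+\lambda/6,
\qquad\text{where }g=g(Z,\theta_j)=\E[\bar\psi(w_j)\mid Z,\theta_j].
\]
Take a version of $g$ with $|g|\le U$ everywhere. We have $\E g^2=\E[2g\bar\psi(w_j)-g^2]$, and this integrand lies in $[-3U^2,U^2]$. Replacing the law of $(y_j,Z)$ by the one from Lemma~\ref{lem:hidden}(ii) changes its expectation by at most $4U^2\beta=\lambda^2$. Under the new law $Z$ is independent of $(y_j,w_j)$. Completing the square under that law gives
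\[
\E g^2\le\lambda^2+\big\|\E[\bar\psi(w_j)\mid\theta_j]\big\|_{L^2}^2.
\]
For every smooth test function $\Phi$, (\ref{eq:ibp}) gives $\E[\Phi(\theta_j)\psi(w_j)]=\lambda\E\Phi'(\theta_j)=\lambda\E[\Phi(\theta_j)\psi(y_j)]$. So $\E[\psi(w_j)\mid\theta_j]=\lambda\E[\psi(y_j)\mid\theta_j]$, whose $L^2$ norm is at most $\pi\lambda$. It follows that
\[
\big\|\E[\psi(w_j)\mid\mathcal G]\big\|_{L^2}\le\lambda\sqrt{1+(\pi+1/6)^2}+\lambda/6\le4\lambda.
\]
Squaring and summing over $j$ finishes the proof.
\end{proof}

\begin{lem}\label{lem:regret}
If $\Xi\ge\ell/4$ for some choice of $P$, then $\E[f_{t^*}(x_{t^*})-f_{t^*}(x^*)]\ge\kappa\ell/2000$.
\end{lem}
\begin{proof}
The vector $h$ is a function of $\mathcal G$ and the noise variables $\xi_t$ of the block, and those are independent of $(\mathcal G,w)$. By Lemma~\ref{lem:score} and Cauchy--Schwarz,
\[
\frac\ell4\le\Xi=\frac1\lambda\E\big\langle h,\E[\psi(w)\mid\mathcal G]\big\rangle\le4\sqrt{\ell\,\E\|\theta-\hth\|^2}.
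\]
Thus $\E\|\theta-\hth\|^2\ge\ell/256$. On the other hand, Lemma~\ref{lem:hidden}(i) gives $\E\|Ax^*-\theta\|^2\le(\beta+\lambda^2)\ell\le2\lambda^2\ell$. In both feedback models, the mean of $f_{t^*}$ over $\xi_{t^*}$ is $\frac12F_\theta$, and $\xi_{t^*}$ is independent of $(x_{t^*},x^*,A,\theta)$. By (\ref{eq:link}), the expected difference of the losses is at least
\[
\frac\kappa2\Big(\frac\ell{512}-4\lambda^2\ell\Big)\ge\frac{\kappa\ell}{2000}.\qedhere
\]
\end{proof}

\section{Privacy Analysis}\label{sec:privacy}

It remains to show that $\Xi\ge\ell/4$ when the blocks are short. Whenever we invoke privacy, we condition only on the adversary's random choices, and never on $\omega$ or $\sigma$. Sums over $t$ range over the fixed block, and $c_1>0$ is a sufficiently small absolute constant. Our assumption on $\delta$ gives $\delta\ell\le\eps\sqrt\ell$.

We begin with an identity of the kind used in the van Trees inequality. Let $v_t=\chi(Ax_t)$. Put $S_t=\psi(\xi_t)$ under full information, and $S_t=-\kappa\psi(\xi_t)v_t$ under bandit feedback.

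\begin{lem}\label{lem:identity}
$\Xi=\E\tr P+\sum_t\E\ip h{S_t}$.
\end{lem}
\begin{proof}
Condition on $(\omega,\sigma,A,y)$, which is independent of $w$ and of the noise in the block. Let $X_t=\theta+\xi_t$ under full information, and $X_t=F_\theta(x_t)+\xi_t$ under bandit feedback. Each action is a function of the earlier $X_t$. So $P$ and $\hth$ are functions of $X=(X_t)_t$.

Given $\theta$, the density $p_\theta(X)$ is $\prod_t\varphi^{\otimes\ell}(X_t-\theta)$ or $\prod_t\varphi(X_t-F_\theta(x_t))$, respectively. It has bounded support and a bounded continuous gradient in $\theta$. Since $\nabla_\theta F_\theta(x_t)=-\kappa v_t$, and $\varphi'$ vanishes wherever $\varphi$ does, this gradient is $p_\theta\sum_tS_t$. Hence $\bar h(\theta)=\int P(X)(\theta-\hth(X))\,p_\theta(X)\,dX$ satisfies
\[
\operatorname{div}\bar h(\theta)=\E\Big[\tr P+\sum_t\ip h{S_t}\;\Big|\;\theta\Big].
\]
Applying (\ref{eq:ibp}) to each coordinate of $w$ gives $\E\ip{\bar h(y+\lambda w)}{\psi(w)}=\lambda\,\E\operatorname{div}\bar h(\theta)$, as required.
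\end{proof}

\begin{lem}[Full information, approximate privacy]\label{lem:approx}
If the algorithm is $(\eps,\delta)$-private and $\eps B\le c_1\sqrt\ell$, then $\Xi\ge\ell/4$ for $P=I$.
\end{lem}
\begin{proof}
Fix $t$. Let $h'$ be the value of $h$ in the run where $\xi_t$ is replaced by an independent copy. Given all the adversary's choices, including the copy, the two loss sequences differ in one round, and $\ip h{\psi(\xi_t)}$ is a function of the actions bounded by $5\sqrt\ell\,\|\psi(\xi_t)\|$.

Since $h'$ is independent of $\xi_t$, we have $\E\ip{h'}{\psi(\xi_t)}=0$ and $\E|\ip{h'}{\psi(\xi_t)}|\le5\pi\sqrt\ell$. Applying (\ref{eq:dp}) and then averaging gives
\[
|\E\ip h{S_t}|\le10\pi\eps\sqrt\ell+10\pi\delta\ell\le20\pi\eps\sqrt\ell.
\]
By Lemma~\ref{lem:identity}, $\Xi\ge\ell-20\pi\eps B\sqrt\ell\ge\ell/4$.
\end{proof}

Under pure privacy we can change the whole block at once, which allows longer blocks.

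\begin{lem}[Full information, pure privacy]\label{lem:pure}
If the algorithm is $(\eps,0)$-private and $\eps B\le c_1\ell$, then $\Xi\ge\ell/4$ for $P=I$.
\end{lem}
\begin{proof}
By (\ref{eq:ibp}), $\Xi=\ell-\E\ip\hth{\psi(w)}/\lambda$. Let $\hth'$ be the value of $\hth$ in the run where every loss of the block is replaced by zero. It is independent of $w$. For $u>0$, group privacy and Hoeffding's lemma give
\[
\E e^{u\ip\hth{\bar\psi(w)}}\le e^{\eps B}\,\E e^{u\ip{\hth'}{\bar\psi(w)}}\le e^{\eps B+9u^2U^2\ell/2}.
\]
By Jensen's inequality and the best choice of $u$, we get $\E\ip\hth{\bar\psi(w)}\le3U\sqrt{2\ell\eps B}$. The choice of $U$ gives $\E\ip\hth{\psi(w)-\bar\psi(w)}\le\lambda\ell/2$. Thus $\Xi\ge\ell/2-3U\sqrt{2\ell\eps B}/\lambda\ge\ell/4$.
\end{proof}

With bandit feedback the learner chooses the directions of the vectors $S_t$, and it may align them all with its error. The projection $P$ prevents this.

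\begin{lem}[Bandit feedback]\label{lem:bandit}
Suppose that $\kappa\sqrt B\le c_1$, or that the algorithm is $(\eps,\delta)$-private and $\kappa\eps B\le c_1\sqrt\ell$. Then $\Xi\ge\ell/4$ for some $P$.
\end{lem}
\begin{proof}
In the first case take $P=I$. The $S_t$ are martingale differences, so $\E\|\sum_tS_t\|^2\le9\pi^2\kappa^2\ell B$. Lemma~\ref{lem:identity} and Cauchy--Schwarz give $\Xi\ge\ell-15\pi\ell\kappa\sqrt B\ge\ell/4$.

In the second case, let $P$ project onto the eigenspaces of $\sum_tv_tv_t^\top$ with eigenvalue at most $18B$. This matrix has trace at most $9B\ell$, so $\tr P\ge\ell/2$. Put $Z_t=\ip h{v_t}$. Then $|Z_t|\le15\ell$, and since $h$ lies in the range of $P$,
\[
\sum_t|Z_t|\le\Big(B\sum_tZ_t^2\Big)^{1/2}\le\sqrt{18}\,B\|h\|\le22B\sqrt\ell.
\]
Given the adversary's choices, $Z_t$ is a function of the actions. Let $Z_t'$ be its value in the run where $\xi_t$ is replaced by an independent copy. Then $Z_t'$ is independent of $\xi_t$ and has the same law as $Z_t$. Multiply (\ref{eq:dp}) by $|\psi(\xi_t)|$ and average. Since $\E[Z_t'\psi(\xi_t)]=0$, we obtain
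\[
|\E[Z_t\psi(\xi_t)]|\le\pi\big(2\eps\,\E|Z_t|+30\delta\ell\big).
\]
Summing over $t$ in Lemma~\ref{lem:identity} gives $\Xi\ge\ell/2-74\pi\kappa\eps B\sqrt\ell\ge\ell/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For a large absolute constant $C'$, choose the number of blocks in cases (a)--(d) as
\[
m=\Big\lceil\frac{C'\eps T}{\sqrt n}\Big\rceil,\qquad
m=\Big\lceil\frac{C'\eps T}{n}\Big\rceil,\qquad
m=\Big\lceil\frac{C'\sqrt T}{n}\Big\rceil,\qquad
m=\Big\lceil\frac{C'(\eps T)^{2/3}}{n}\Big\rceil,
\]
respectively. If $C$ is large, the hypothesis on $M$ forces $n$ to be large. Hence $m\le T$ and Lemma~\ref{lem:hidden} applies. We have $B\le2T/m$, $\ell\ge n/16$ and $\kappa\le1/(\ell\sqrt m)$. So the relevant hypothesis of Lemma~\ref{lem:approx}, \ref{lem:pure} or~\ref{lem:bandit} holds, and Lemma~\ref{lem:regret} applies to every round. The expected regret against Algorithm~\ref{alg:adv} is therefore at least
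\[
\frac{\kappa\ell T}{2000}=\Omega\Big((C_\beta J)^{-J}\frac T{\sqrt m}\Big)=\Omega\big((C_\beta J)^{-J}\min\{T,\Reg^*\}\big).
\]
The losses are independent of $\omega$, so some fixed sequence does at least as well.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:sep}]
The private upper bounds are Lemmas~\ref{lem:linear} and~\ref{lem:quadratic}.

For Theorem~\ref{thm:main} we may assume $\alpha<1$, as the upper bounds require. Take $J=\lceil2\log(2T)/(\alpha\log n)\rceil$. Then $T^{1/J}\le n^{\alpha/2}$, so Theorem~\ref{thm:lower} applies whenever $\log T\le n^{o(1)}$. The factor $(CJ)^J$ is a constant if $T\le n^c$. For larger $T$ it is $T^{O(\log\log T/\log n)}=T^{o(1)}$.

For Theorem~\ref{thm:sep}, take $J=\lfloor\log n/(8\log\log n)\rfloor$. Then $(CJ)^J\le n^{1/8}$ and $T^{1/J}\le\log^{9c}n$, so case (a) gives the claim.
\end{proof}

\section{Discussion and Open Problems}

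Below quadratic memory, gradient descent on noisy batches is an optimal private learner in both feedback models. The expensive computations that~\cite{ENV} observed in methods with smaller regret thus reflect a real barrier. Under full information the barrier is created entirely by privacy, and a single matrix is enough to pass it.

Several gaps remain. Our bounds for approximate privacy with full information differ by $\log^{1/4}(1/\delta)$, and our lower bounds lose $T^{o(1)}$ at superpolynomial horizons. We have not tried to reduce the exponent $40$ in Theorem~\ref{thm:sep}. The optimal private regret with $\widetilde O(n^2)$ bits is not determined here for shorter horizons or for bandit feedback. Finally, our adversary changes its losses on many time scales, so the argument says nothing about identically distributed data. It would be interesting to find a natural statistical problem in which privacy has a similar cost in memory.

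\appendix

\section{Hidden Label Analysis}\label{app:hidden}

This appendix proves Lemma~\ref{lem:hidden}. It suffices to take $\beta\le1/10$ and prove both conclusions with $O(\beta)$ in place of $\beta$, where the implied constant is absolute.

\subsection{Construction}

Set $N=\lfloor n/2\rfloor$, $r=\lceil m^{1/J}\rceil$, $\gamma=e^{-7}$, and
\begin{gather*}
K=\frac{28}\gamma\sqrt{\frac{8Jr}\beta},\qquad\rho_p=\gamma K^{p-J}\quad(0\le p\le J),\qquad s=\beta\rho_0,\qquad s_0=\beta s,\\
d=\Big\lfloor\frac{\beta^2\ell}{\log(1/s_0)}\Big\rfloor,\qquad
H=\Big\lfloor\frac{\beta d}J\Big\rfloor,\qquad
q=\Big\lfloor\frac H{2r}\Big\rfloor,\qquad
k=\Big\lceil\frac MH\Big\rceil.
\end{gather*}
Since $r\le2m^{1/J}$, we have $\log(1/s_0)=O_\beta(J^2\log(2m))$. For large $C_\beta$, the hypothesis on $M$ makes each quantity inside a floor at least $1$, and gives
\[
qH=\Omega_\beta\Big(\frac{n^2}{J^6m^{1/J}\log^2(2m)}\Big)\ge32M.
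\]
Also $J/\beta\le n/H\le k\le2M/H$ and $d/q\le8Jr/\beta$. Consequently
\begin{equation}\label{eq:params}
q\ge16k,\qquad K\ge\frac{28}\gamma\sqrt{\frac dq},\qquad Je^{-q/32}\le2\beta,\qquad\frac{112\sqrt n}s\le\Lambda.
\end{equation}

Draw the following matrices independently, each with independent entries:
\begin{itemize}[leftmargin=*,noitemsep]
\item a table $V_0\in\R^{N\times d}$ with $\N(0,1/N)$ entries;
\item tables $V_1,\dots,V_J\in\R^{H\times d}$ with $\N(0,1/H)$ entries;
\item probes $G_{p,i}\in\R^{q\times H}$ with $\N(0,1/q)$ entries, for $1\le p\le J$ and $i\ge1$.
\end{itemize}
At level $p$, block $b$ uses the probe with index $\lceil b/r^{p-1}\rceil$. Put
\[
W_{p,b}=G_{p,\lceil b/r^{p-1}\rceil}V_p,\qquad
\Sigma_b=s_0^2I+\sum_{p=1}^JK^{-2p}\,W_{p,b}^\top W_{p,b}.
\]
An \emph{unlabeled row} of block $b$ is a vector
\[
c=\big(g,\;V_0^\top g+\Sigma_b^{1/2}g'\big)\in\R^N\times\R^d,
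\]
where $g$ and $g'$ are fresh standard Gaussian vectors. As $N+d\le n$, we view it as a vector in $\R^n$ and ignore the unused coordinates. Given $V_0$ and $\Sigma_b$, its law is $\N(0,\Theta)$, where
\begin{equation}\label{eq:theta}
\|(x,z)\|_\Theta^2=\|x+V_0z\|^2+\|z\|_{\Sigma_b}^2.
\end{equation}
Let $v=(0,se_1)$. Draw $\ell$ unlabeled rows $c_j$ and independent labels $y_{b,j}\sim\varphi$. Let $A_b$ have rows $\frac7s(c_j+y_{b,j}v)$, unless this matrix has norm above $\Lambda$, in which case set $A_b=0$.

\begin{proof}[Proof of Lemma~\ref{lem:hidden}(i)]
Call block $b$ \emph{regular} if $\|V_0\|\le3$, if $\|V_p\|\le3\sqrt{d/H}$ for all $p\ge1$, and if each of its probes has norm at most $3\sqrt{H/q}$. By (\ref{eq:gauss}) and (\ref{eq:params}), this fails with probability $O(\beta)$. In a regular block $\|W_{p,b}\|\le9\sqrt{d/q}\le K/2$, so $\|\Sigma_b\|\le1$. If the matrices formed by the vectors $g$ and by the vectors $g'$ also have norm at most $3\sqrt N$, then the matrix with rows $c_j+y_{b,j}v$ has norm at most $16\sqrt N$. Thus $A_b$ is set to zero with probability $O(\beta)$.

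Let $\Pi$ project onto $\bigcap_{p\ge1}\ker V_p$. By rotation invariance, $\E[1-\|\Pi e_1\|^2]=JH/d\le\beta$. The vector $z^*=\Pi e_1/\|\Pi e_1\|^2$ has first coordinate $1$. By Markov's inequality, $\|z^*\|\le2$ except with probability $O(\beta)$. If $\|z^*\|\le2$ and $\|V_0\|\le3$, set $x^*=\frac17(-V_0z^*,z^*)\in B_2^n$. Otherwise set $x^*=0$.

In the first case, (\ref{eq:theta}) shows that given the tables and probes,
\[
\tfrac7s\ip{c_j+y_{b,j}v}{x^*}-y_{b,j}
\]
is a centered Gaussian with variance $s_0^2\|z^*\|^2/s^2\le4\beta^2$. If $A_b=0$ or $x^*=0$, then $\|A_bx^*-y_b\|^2\le\ell$. Altogether $\E\|A_bx^*-y_b\|^2=O(\beta\ell)$.
\end{proof}

\subsection{Linear Predictors Are Hard to Find}

We need the following form of the orthogonal vector game~\cite{MSSV,Bla}.

\begin{lem}\label{lem:smallball}
Let $V\in\R^{L\times d}$ have independent $\N(0,1/L)$ entries. Let $\mathcal O$ be independent of $V$, and let $\Gamma$ be a matrix with at most $L/2$ rows that is determined by $\mathcal O$. Let $(z_i,u_i)_{i\le k}$ be functions of $(\mathcal O,\Gamma V)$. For every $k\ge1$ and $\Delta>0$,
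\[
\Pr\big[\dist(z_i,\operatorname{span}(z_1,\dots,z_{i-1}))\ge\Delta\text{ and }\|Vz_i-u_i\|\le\gamma\Delta\text{ for all }i\le k\big]\le e^{-3Lk}.
\]
\end{lem}
\begin{proof}
Condition on $(\mathcal O,\Gamma V)$, and suppose that the distance conditions hold. Let $Q$ have $L'=\lceil L/2\rceil$ orthonormal rows, all orthogonal to the rows of $\Gamma$. Then $QV$ still has independent $\N(0,1/L)$ entries. Given $QVz_1,\dots,QVz_{i-1}$, the vector $QVz_i$ is a spherical Gaussian with variance at least $\Delta^2/L$ per coordinate. A ball of radius $\gamma\Delta$ in $\R^{L'}$ has volume at most $(2\pi e\gamma^2\Delta^2/L')^{L'/2}$. So $\|QVz_i-Qu_i\|\le\gamma\Delta$ has conditional probability at most $(2e\gamma^2)^{L'/2}\le e^{-3L}$. Multiply these bounds over $i$.
\end{proof}

Fix a block $b$ and an $M$-bit algorithm. Let $c_1,\dots,c_{2\ell}$ be unlabeled rows of block $b$, and put $\W_i=(\omega,\sigma_{b-1},\Sigma_b,c_1,\dots,c_i)$.

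\begin{lem}\label{lem:nocert}
Let $V'\in\R^{N\times d}$ be a function of $\W_{2\ell}$ and independent randomness. Except with probability $O(\beta)$, either $\|V'\|>3$, or
\begin{equation}\label{eq:nocert}
\|(V_0-V')z\|^2+\|z\|_{\Sigma_b}^2\ge\Big(\frac{\rho_0}{16}\Big)^2\ip z{e_1}^2\qquad\text{for all }z\in\R^d.
\end{equation}
\end{lem}
\begin{proof}
Fix an ordered $(\rho_0/128)$-net inside the set $\{z:\ip z{e_1}=1,\ \|z\|\le1/s_0\}$. We can take its size to be at most $(1+256/(s_0\rho_0))^d\le s_0^{-3d}\le e^N$. Call a net point $z$ a \emph{certificate} if
\[
\|(V_0-V')z\|\le\rho_0/8\qquad\text{and}\qquad\|z\|_{\Sigma_b}\le\rho_0/8.
\]
Suppose that the block is regular, $\|V'\|\le3$, and (\ref{eq:nocert}) fails. Scale the violating vector to have first coordinate $1$. Its norm is then at most $1/s_0$, and the nearest net point is a certificate. So it suffices to show that a certificate exists with probability $O(\beta)$.

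Let $z$ be the first certificate, or $z=0$ if there is none. By the definition of $\Sigma_b$,
\begin{equation}\label{eq:pass}
\|W_{p,b}z\|\le\rho_p/8\qquad(1\le p\le J).
\end{equation}
Put $R_0=\|(V_0-V')z\|$ and $R_p=\|V_pz\|$ for $p\ge1$. Since $R_0\le\rho_0$, the event $z\ne0$ is covered by the events
\[
E_p=\{R_{p-1}\le\rho_{p-1},\ R_p>\rho_p\}\quad(1\le p\le J),\qquad E_{J+1}=\{z\ne0,\ R_J\le\rho_J\}.
\]
The whole stream uses at most $r$ probes of level $J$, which have at most $rq\le H/2$ rows in total. The vector $z$ depends on $V_J$ only through their products with $V_J$. A certificate has norm at least $1$, and $\rho_J=\gamma$. So Lemma~\ref{lem:smallball}, for a single vector, gives $\Pr[E_{J+1}]\le e^{-3H}$.

Now fix $1\le p\le J$. Let $G$ be the probe of level $p$ used by block $b$, and let $b_0$ be the first block that uses it. Make $k$ copies of the experiment, in which $G$ is replaced by independent copies $G^{(1)},\dots,G^{(k)}$. All other underlying random variables are shared: the tables, the other probes, the vectors $g,g'$, the labels and the random strings. Each copy has the law of the original experiment, and the state $\sigma_{b_0-1}$ is the same in all copies. Let $z_i$ be the value of $z$ in copy $i$, and let $\mathcal Z_i=\operatorname{span}(z_1,\dots,z_i)$. Let $\mathcal E$ be the event that $\|V_p\|\le3\sqrt{d/H}$ and that for every $i\le k$:
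\begin{itemize}[leftmargin=*,noitemsep]
\item $E_p$ occurs in copy $i$;
\item $\|G^{(i)}\|\le3\sqrt{H/q}$, and $\|G^{(i)}u\|\ge\|u\|/2$ for all $u\in V_p\mathcal Z_{i-1}$.
\end{itemize}
We bound $\Pr[\mathcal E]$ from both sides.

\emph{Lower bound.} Let $\mu$ be the conditional probability, given the shared variables, that $E_p$ occurs and $\|V_p\|\le3\sqrt{d/H}$. Given also the first $i-1$ copies, $V_p\mathcal Z_{i-1}$ is a fixed subspace of dimension at most $q/16$. So by (\ref{eq:gauss}), the second item fails for copy $i$ with conditional probability at most $2e^{-q/32}$. Exposing the copies in order and applying Jensen's inequality gives
\begin{equation}\label{eq:lowerE}
\Pr[\mathcal E]\ge\E(\mu-2e^{-q/32})_+^k\ge\big(\Pr[E_p]-3e^{-q/32}\big)_+^k.
\end{equation}

\emph{Upper bound.} Suppose that $\mathcal E$ occurs. Let $\Delta_i=\dist(z_i,\mathcal Z_{i-1})$, and split $z_i$ into its projection on $\mathcal Z_{i-1}$ and a remainder of norm $\Delta_i$. By (\ref{eq:pass}) and $\|V_pz_i\|>\rho_p$,
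\[
\frac{\rho_p}8\ge\|G^{(i)}V_pz_i\|\ge\frac12\Big(\rho_p-3\sqrt{d/H}\,\Delta_i\Big)-9\sqrt{d/q}\,\Delta_i.
\]
Hence $\Delta_i\ge\rho_p\sqrt{q/d}/28\ge\rho_{p-1}/\gamma$ by (\ref{eq:params}). Also $R_{p-1}\le\rho_{p-1}$ in every copy. We show that this is unlikely using Lemma~\ref{lem:smallball} with $\Delta=\rho_{p-1}/\gamma$.

Suppose that $p\ge2$. Fix a string $\bar\sigma\in\{0,1\}^M$, and start all copies at block $b_0$ in state $\bar\sigma$. Blocks $b_0,\dots,b$ use at most $r$ probes of level $p-1$, and these are shared by the copies. Let $\Gamma$ consist of their rows. The resulting vectors $z_i$ depend on $V_{p-1}$ only through $\Gamma V_{p-1}$. The lemma with $u_i=0$, and a union bound over $\bar\sigma$, give $\Pr[\mathcal E]\le2^Me^{-3Hk}$.

Suppose that $p=1$, so that $b_0=b$. Fix $\bar\sigma$ and also net points $z_1,\dots,z_k$. Let $u_i=V'z_i$, where $V'$ is computed in copy $i$ from the state $\bar\sigma$. These vectors depend on $V_0$ only through the products $V_0^\top g$ in the rows $c_1,\dots,c_{2\ell}$. The vectors $g$ are shared, and $2\ell\le N/2$. The lemma and a union bound give $\Pr[\mathcal E]\le2^Me^{Nk}e^{-3Nk}$.

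Since $M\le Hk$ and $H\le N$, in both cases $\Pr[\mathcal E]\le e^{-Hk}$. Comparing with (\ref{eq:lowerE}) gives $\Pr[E_p]\le e^{-H}+3e^{-q/32}$. By (\ref{eq:params}), the probabilities of $E_1,\dots,E_{J+1}$ sum to $O(\beta)$.
\end{proof}

\subsection{From Linear Predictors to All Predictors}

\begin{proof}[Proof of Lemma~\ref{lem:hidden}(ii)]
Let $c_0$ be one more unlabeled row of block $b$. Given $(\W_0,V_0)$, the rows $c_0,\dots,c_{2\ell}$ are independent with law $\N(0,\Theta)$, and $\Theta$ depends only on $(V_0,\Sigma_b)$. By the chain rule and data processing,
\begin{align*}
\sum_{i=\ell}^{2\ell-1}I(c_0;c_{i+1}\mid\W_i)
&\le I(c_0;V_0\mid\W_0)\le I(c_0;V_0,\W_0\mid\Sigma_b)=I(c_0;V_0\mid\Sigma_b)\\
&=\frac12\,\E\log\det\Big(I+\frac{\|g\|^2}N\Sigma_b^{-1}\Big)
\le\frac d2\log(1+s_0^{-2})\le2\beta^2\ell.
\end{align*}
The second line uses that $V_0$ is independent of $\Sigma_b$, and that $V_0^\top g\sim\N(0,\|g\|^2I/N)$ given $g$. So there is a fixed $i\in[\ell,2\ell-1]$ with $I(c_0;c_{i+1}\mid\W_i)\le2\beta^2$. Write $\W=\W_i$, and let $\mathcal P$ be the conditional law of $c_0$ given $\W$.

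Use fresh randomness to draw $V'$ from the conditional law of $V_0$ given $\W$. Define $\Theta'$ by (\ref{eq:theta}) with $V'$ in place of $V_0$, and put $\bar\Theta=(\Theta+\Theta')/2$. Let $\mathcal Q$ be the mixture $\E[\N(0,\bar\Theta)\mid\W]$.

Consider the map $(c,c')\mapsto(c+c')/\sqrt2$. It sends the conditional law of $(c_0,c_{i+1})$ to $\mathcal P$, since these two rows are independent Gaussians with the same covariance once $V_0$ is given. It sends $\mathcal P\otimes\mathcal P$ to $\mathcal Q$. By data processing and Pinsker's inequality,
\begin{equation}\label{eq:doubling}
\E\,\TV(\mathcal P,\mathcal Q)\le\sqrt{I(c_0;c_{i+1}\mid\W)/2}\le\beta.
\end{equation}

The matrix $V'$ has the same marginal law as $V_0$, so $\Pr[\|V'\|>3]=O(\beta)$. By Lemma~\ref{lem:nocert}, except with probability $O(\beta)$, every $(x,z)$ satisfies
\[
\|(x,z)\|_{\bar\Theta}^2\ge\tfrac14\|(V_0-V')z\|^2+\|z\|_{\Sigma_b}^2\ge\Big(\frac{\rho_0}{32}\Big)^2\ip z{e_1}^2=\frac{\ip v{(x,z)}^2}{(32\beta)^2}.
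\]
This says that $\|v\|_{\bar\Theta^{-1}}\le32\beta$. In that case, translating $\N(0,\bar\Theta)$ by $yv$ with $|y|\le1$ moves it by $O(\beta)$ in total variation. By convexity of total variation, the same holds for $\mathcal Q$ on average over $\W$. By (\ref{eq:doubling}), it holds for $\mathcal P$ as well.

Thus for an independent label $y\sim\varphi$, the law of $(y,\W,c_0+yv)$ is within $O(\beta)$ of the law of $(y,\W,c_0)$. Under the latter, $y$ is independent of the rest. Let $(c_0,y)$ be the $j$th unlabeled row and label of block $b$, and let $c_1,\dots,c_{\ell-1}$ be its other unlabeled rows. Append the other labels, which are independent of all these variables. Then $Z$ is a function of $\W$, $c_0+yv$ and the appended labels, which proves the claim.
\end{proof}

\section{Algorithms with Nearly Linear Memory}\label{app:linear}

Algorithm~\ref{alg:bandit} follows the batched conditional gradient scheme of~\cite{GK,ENV}. It uses one direction per batch, with an independent sign in each round. This imitates the two-point estimator of~\cite{Sha}, and leaves only one scalar per batch to privatize, as in~\cite{ART}. The full information rates are those of~\cite{ST,KMS} up to tuning and logarithms. We include them for completeness.

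\begin{algorithm}[h]
\caption{\textsc{ScalarPrivateBandit}$(T,\eps,\varrho)$}\label{alg:bandit}
\begin{algorithmic}[1]
\STATE Set $\zeta=\sqrt n\max\{T^{-1/4},(\eps T)^{-1/3}\}$, $\tau=\lceil\zeta^2T/n\rceil$, $\eta=\varrho/\sqrt{n\tau T}$ and $s=0$.
\FOR{each batch of $\tau$ rounds}
\STATE Let $\widetilde x$ be the result of $\tau$ conditional gradient steps on $\min_{x\in\D}\frac12\|x\|^2+\eta\ip sx$.
\STATE Draw a uniform unit vector $u$ and set $Y=0$.
\FOR{each round $t$ of the batch}
\STATE Draw a uniform sign $\iota_t$, play $x_t=(1-\zeta)\widetilde x+\iota_t\zeta\varrho u$, and add $\iota_tf_t(x_t)$ to $Y$.
\ENDFOR
\STATE Set $\widetilde g=\frac n{\zeta\varrho}\big(Y+\mathrm{Lap}(2/\eps)\big)u$ and add $\widetilde g$ to $s$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:linear}
Let $n\ge2$ and $\eps\le1$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\varrho B_2^n\subseteq\D\subseteq B_2^n$, there is an $(\eps,0)$-private bandit algorithm that makes $O(T)$ linear optimization calls and has expected regret $O\big(\varrho^{-1}\sqrt n\,(T^{3/4}+T^{2/3}\eps^{-1/3})\big)$.
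\item On the ball with full information, expected regret $O(\sqrt{\mu T})$ is achievable. Here $\mu=n/\eps$ under $(\eps,0)$-privacy and $\mu=\sqrt{n\log(2/\delta)}/\eps$ under $(\eps,\delta)$-privacy.
\end{enumerate}
The algorithms store $O(1)$ vectors. On the ball they use $O(n\log(nT))$ bits.
\end{lem}
\begin{proof}
(a) If $\zeta\ge1$, any fixed action will do. Otherwise run Algorithm~\ref{alg:bandit}, padding the last batch with zero losses. All actions lie in $\D$ by convexity. There are at most $2T/\tau$ batches, and so $O(T)$ oracle calls. Given the directions, signs and earlier noisy scalars, changing one loss changes one value of $Y$ by at most $2$. The noisy scalars are therefore $(\eps,0)$-private, and the actions are computed from them.

Let $F$ be the sum of the losses in a batch, and put $\bar x=(1-\zeta)\widetilde x$. Let $\widehat F$ be the average of $F$ over balls of radius $\zeta\varrho$. Given the past,
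\[
\E[Y\mid u]=\tfrac12\big(F(\bar x+\zeta\varrho u)-F(\bar x-\zeta\varrho u)\big).
\]
The smoothing identity $\nabla\widehat F(\bar x)=\frac n{\zeta\varrho}\E[F(\bar x+\zeta\varrho u)u]$ of~\cite{FKM} gives $\E\widetilde g=\nabla\widehat F(\bar x)$. The displayed function of $u$ is odd and $\tau\zeta\varrho$-Lipschitz. By the Poincar\'e inequality on the sphere, its second moment is at most $(\tau\zeta\varrho)^2/(n-1)$. Also $\operatorname{Var}(Y\mid u)\le\tau$. Our parameters satisfy $\tau\ge n/\zeta^2$ and $\tau\ge\sqrt n/(\eps\zeta)$, so
\[
\E\|\widetilde g\|^2\le2n\tau^2+\frac{n^2}{\zeta^2\varrho^2}\Big(\tau+\frac8{\eps^2}\Big)\le\frac{11n\tau^2}{\varrho^2}.
\]
Let $\widehat x$ be the exact minimizer in line 3. Summing over batches, the standard bound for follow the regularized leader gives, for every $x\in\D$,
\begin{equation}\label{eq:ftrl}
\sum\ip{\widetilde g}{\widehat x-x}\le\frac1{2\eta}+\eta\sum\|\widetilde g\|^2.
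\end{equation}
The right side has expectation $O(\sqrt{n\tau T}/\varrho)=O(\zeta T/\varrho)$. Conditional gradient has objective error $O(1/\tau)$ after $\tau$ steps~\cite{Jag}, so $\|\widetilde x-\widehat x\|=O(\tau^{-1/2})=O(\zeta)$. By convexity, and since $\|\nabla\widehat F\|\le\tau$,
\[
\widehat F(\bar x)-\widehat F((1-\zeta)x)\le(1-\zeta)\ip{\E\widetilde g}{\widehat x-x}+O(\tau\zeta).
\]
The left side differs from the regret of the batch against $x$ by $O(\tau\zeta)$. The total is $O(\zeta T/\varrho)$.

(b) We may assume $\mu\le T$. Use batches of length $\tau=\lceil\mu\rceil$ and play $\widehat x$ throughout each batch. Let $\widetilde g$ be the sum of the subgradients at $\widehat x$, plus noise. The sum has Euclidean sensitivity $2$. Noise with density proportional to $e^{-\eps\|z\|/2}$ gives pure privacy, and the Gaussian mechanism gives approximate privacy. In both cases the noise is centered and has second moment $O(\mu^2)$. With $\eta=1/\sqrt{\tau T}$, (\ref{eq:ftrl}) gives expected regret $O(\sqrt{\mu T})$.

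\emph{Finite precision.} The bounds are trivial unless $\eps\ge1/T$. Round each observed value or subgradient toward zero, entry by entry, to a multiple of $(nT)^{-10}$. This increases no sensitivity, and the sums within a batch are then stored exactly. Every other stored number is computed from privatized sums and data-independent randomness. Round these in the same way, which keeps points inside the ball. If one exceeds $(nT)^{10}$, which has probability $O(1/T)$, play $0$ from then on. These changes preserve privacy and add $O(1)$ to the expected regret.
\end{proof}

\section{An Algorithm with Quadratic Memory}\label{app:quadratic}

The last algorithm linearizes all losses of a batch around a common center. Within the batch, the privacy noise then has no first-order cost, as for linear losses~\cite{AS}. A matrix in the style of the online Newton step~\cite{HAK,BJLR} pays for the linearization error.

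\begin{lem}\label{lem:quadratic}
Let $\eps\le1$ and $T\ge\max\{2,(n/\eps)^{40}\}$. There is an $(\eps,0)$-private full information algorithm on the ball with $O(n^2\log T)$ bits and expected regret $O(\sqrt T)$.
\end{lem}
\begin{proof}
Notation is local to this proof, and we may assume that $T$ exceeds a large constant. Extend each loss to $\R^n$ by $x\mapsto\min_{z\in\D}\{f_t(z)+\|x-z\|\}+\dist(x,\D)$. The extension is convex and $2$-Lipschitz, agrees with $f_t$ on $\D$, and does not increase when $x$ is projected onto $\D$. After halving, we may thus assume that the losses are $1$-Lipschitz on $\R^n$ and that any point can be played.

\emph{Algorithm.} Put $a=\sqrt T$, $\tau=\lceil T^{1/8}\rceil$ and $\nu=(6n\tau/\eps)^2/a$. Start with center $x=0$ and matrix $A=2aI$. Use batches of $\tau$ rounds, padding the last with zero losses. If $A\succeq aI$ fails at the start of a batch, play $0$ from then on. Otherwise put $\Sigma=\nu A^{-1}$ and $\widetilde s=0$, and do the following in each round $t$.
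\begin{enumerate}[leftmargin=*,noitemsep]
\item Play $Y_t\sim\N(x-A^{-1}\widetilde s,\Sigma)$.
\item Compute the mean $g_t$ and the covariance $Q_t$ of $\nabla f_t(X)$, for $X\sim\N(x,\Sigma)$.
\item Pick $i\in\{1,\dots,n\}$ uniformly, and add $\pm(6n/\eps)e_i$ to $\widetilde s$ with probabilities $(1\pm\eps g_{t,i}/6)/2$. This increment has mean $g_t$.
\end{enumerate}
At the end of the batch put $S=\sum g_t$ and $Q=\sum Q_t$. Draw a vector $z$ and a symmetric matrix $Z$ whose free entries are independent $\mathrm{Lap}(8n/\eps)$ variables. The next center $x'$ is the projection of $x-A^{-1}(S+z)$ onto $\D$ in the norm $\|\cdot\|_A$. The next matrix is $A'=A+(Q+Z)/4$.

\emph{Privacy.} Given the earlier releases, $f_t$ enters only through $(g_t,Q_t)$. Step 3 is $(\eps/2,0)$-private. Since $\|g_t\|\le1$ and $\tr Q_t\le1$, each of $S$ and $Q$ has entrywise $\ell_1$ sensitivity at most $2n$. So each of the releases $S+z$ and $Q+Z$ costs $\eps/4$.

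\emph{One round.} Fix $u\in\D$ and condition on the start of the batch, which fixes all its $g_t$ and $Q_t$. Let $G=\nabla f_t(X)$ and $\Delta_t=\sqrt{n\tr(Q_t\Sigma)}$. Put $D=f_t(x)-f_t(X)-\ip G{x-X}\ge0$. By Jensen and Cauchy--Schwarz, $\E D\le\E\ip{G-g_t}{X-x}\le\Delta_t$. Convexity gives $f_t(u)\ge f_t(x)-D+\ip G{u-x}$. Multiply this by $1+\frac14\ip{G-g_t}{u-x}$, which lies in $[0,2]$ and has mean $1$. Taking expectations,
\begin{equation}\label{eq:comp}
f_t(u)\ge f_t(x)+\ip{g_t}{u-x}+\tfrac14\|u-x\|_{Q_t}^2-2\Delta_t.
\end{equation}
The choice of $\nu$ ensures that $\|A^{-1}\widetilde s\|_{\Sigma^{-1}}\le1$. So given $\widetilde s$, the density $L$ of $Y_t$ relative to $X$ satisfies $\E[L(X)^2\|X-x\|_{\Sigma^{-1}}^2]\le e(n+4)\le16n$. By convexity and Cauchy--Schwarz,
\begin{equation}\label{eq:play}
\E f_t(Y_t)-f_t(x)-\ip{g_t}{\E Y_t-x}\le\E\big[L(X)\ip{G-g_t}{X-x}\big]\le4\Delta_t.
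\end{equation}

\emph{One batch.} Since $\E Y_t=x-A^{-1}\sum_{i<t}g_i$, where the sum is within the batch,
\begin{align*}
\sum_t\ip{g_t}{\E Y_t-u}
&=\ip S{x-u}-\tfrac12\|S\|_{A^{-1}}^2+\tfrac12\sum_t\|g_t\|_{A^{-1}}^2\\
&\le\tfrac12\|x-u\|_A^2-\tfrac12\E\|x'-u\|_A^2+\frac{\tau+\E\|z\|^2}{2a}.
\end{align*}
Here $\E\|z\|^2=128n^3/\eps^2=O(\tau)$. Next, $Z$ is centered and independent of $x'$. Also $\|Q\|\le\tau$ and $\|x'-x\|\le\|S+z\|/a$. Therefore
\[
\tfrac12\E\|x'-u\|_{A'}^2\le\tfrac12\E\|x'-u\|_A^2+\tfrac14\|x-u\|_Q^2+O(\tau^3/a^2).
\]
Combining these two bounds with (\ref{eq:comp}) and (\ref{eq:play}), the expected regret of the batch is at most
\begin{equation}\label{eq:batch}
\tfrac12\|x-u\|_A^2-\tfrac12\E\|x'-u\|_{A'}^2+O\Big(\frac\tau a+\frac{\tau^3}{a^2}\Big)+6\sum_t\Delta_t.
\end{equation}

\emph{All batches.} By the tail bound for sums of Laplace variables, the largest operator norm of a partial sum of the matrices $Z$ is
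\[
O\big((n^2/\eps)\sqrt{T/\tau}\log T\big)=O(T^{39/80}\log T),
\]
both in expectation and with probability at least $1-1/T$. This is less than $a$. Sum (\ref{eq:batch}) over the batches that begin before any partial sum has norm above $a$. The remaining batches contribute $O(1)$ to the expected regret.

The first two terms telescope to $O(a)$ in expectation, since the last matrix is positive semidefinite apart from the accumulated noise. The third term sums to $O(T/a+\tau^2)=O(\sqrt T)$. For the last term, in the batches that we sum, $A\succeq\bar A:=aI+\frac14\sum Q$, with the sum taken over earlier batches. As $\|Q\|\le\tau\le a$, each $\tr(Q\bar A^{-1})$ is at most $8$ times the increase in $\log\det\bar A$. So $\sum_t\tr(Q_tA^{-1})=O(n\log T)$, and by Cauchy--Schwarz,
\[
\sum_t\Delta_t=O\big(n\sqrt{\nu T\log T}\big)=O\big((n^2/\eps)\,T^{3/8}\sqrt{\log T}\big)=O(\sqrt T).
\]

The algorithm stores $O(n^2)$ numbers. Round $g_t$, $Q_t$, $x$ and $A$ as in Appendix~\ref{app:linear}. This preserves the sensitivity bounds. Inequality (\ref{eq:batch}) holds for whichever $x\in\D$ and $A\succeq aI$ start the batch, so rounding adds only $O(1/T)$ to it.
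\end{proof}

\end{document}
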